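# Dynamic Spectrum Management on a Continuum: Convexity and Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

When several users share a band and treat interference as noise, choosing their power spectra is NP-hard on a finite set of tones, yet it has no duality gap on a continuum of frequencies. We ask whether the convex continuous problem is easier to solve than the nonconvex discrete one. For finite impulse response channels, and for the sum-rate, proportional fairness, harmonic-rate and min-rate utilities, we determine the complexity of computing the optimal value to $B$ bits. If the number of users is fixed, or if only a fixed number may transmit at each frequency (as in FDMA), we give an algorithm that is polynomial in the input length and $B$. Without such a restriction, the problem is polynomial-time equivalent to #P, and it is #P-hard already for two-tap channels. It is then strictly harder than the discrete problem, unless the polynomial hierarchy collapses. This separation requires high accuracy: at inverse polynomial accuracy the problem is equivalent to NP. We also construct $K$-user two-tap channels on which every spectrum within $2^{-O(K)}$ of the optimum uses $2^{\Omega(K)}$ different sets of users, whereas flat channels need only $O(K)$.

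**Keywords:** Spectrum management, counting complexity, duality, FIR channels

## I. Introduction

In DSL and multicarrier wireless systems, interference is managed by shaping the transmit spectra of the users. The resulting optimization problem has two standard forms. In the discrete form, each user chooses a power on each of $N$ tones. In the continuous form, each user chooses a power density on an interval of frequencies.

Luo and Zhang [1] established a sharp contrast between the two. The discrete problem is NP-hard for each of the usual utilities, even with two users. The continuous problem, building on an observation of Yu and Lui [2], has no duality gap because of Lyapunov's convexity theorem.

Both lines have since been developed. Further hardness results for the discrete problem appear in [3]–[5], including the two-tone cases left open in [1]. The rate at which the discrete duality gap vanishes is estimated in [6], [7]. For the continuous problem, an approximation scheme for FDMA is given in [6]. It works by uniform discretization, so its cost grows with $1/\epsilon$ rather than $\log(1/\epsilon)$. On flat channels, $O(K)$ sub-bands are known to suffice for $K$ users [8], [10], and a convex reformulation is available [9]. These works treat the continuum as the benign limit of a hard problem. To our knowledge, the complexity of that limit has not been determined.

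In this paper, we determine it for finite impulse response (FIR) channels. The answer goes in opposite directions for few and for many users.

- With a fixed number of users, or under FDMA, the NP-hardness disappears. The continuous problem can be solved in time polynomial in the input length and $\log(1/\epsilon)$.
- With many users, the continuous problem becomes harder. At accuracy $2^{-B}$ the discrete problem can be solved with an NP oracle, whereas the continuous one is equivalent to counting.

The reason for the second fact is that a single sweep across a two-tap channel can drive the optimal set of users through exponentially many configurations. The optimal value adds up the contributions of all of them.

Several ingredients have precedents. Integration of general polynomial-time computable functions is #P-hard [11], although there the integrand may encode an arbitrary computation. Parametric 0–1 programs can have exponentially many breakpoints [12]. The counting problem we reduce from is taken from [13]. Our algorithm uses the halving idea of Alon and Graur [14] and a subdivision around singularities in the manner of Yomdin [15]; see [16] for high-precision integration over semialgebraic sets.

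## II. Problem Formulation

There are $K$ users and the band is $\Omega=[0,1]$. The noise power is normalized to one. The power gain from transmitter $j$ to receiver $k$ is a nonnegative cosine polynomial

$$g_{kj}(f)=\sum_{l=0}^{L}c_{kjl}\cos(\pi lf)$$

with rational coefficients. By the Fejér–Riesz theorem, nonnegative cosine polynomials of degree at most $L$ are the power responses of real filters with $L+1$ taps. Thus $L=0$ is a flat channel and $L=1$ is a two-tap channel. In the notation of [1], $\sigma_k=1/g_{kk}$ and $\alpha_{kj}=g_{kj}/g_{kk}$.

A *spectrum* is a measurable map $s:\Omega\to\mathbb R^K_+$. Put

$$r_k(s,f)=\ln\Big(1+\frac{g_{kk}(f)s_k}{1+\sum_{j\ne k}g_{kj}(f)s_j}\Big),\qquad u_k(s)=\int_\Omega r_k(s(f),f)\,df.$$

Given rational budgets $P_k>0$, the continuous problem is

$$v_H=\sup\Big\{H(u(s))\ :\ \int_\Omega s_k(f)\,df\le P_k,\ k=1,\dots,K\Big\}.\tag{$P_c$}$$

Throughout, $H$ is one of the four utilities of [1]:

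i) the sum-rate utility $H_1$, the arithmetic mean of the $u_k$;

ii) the proportional fairness utility $H_2$, their geometric mean;

iii) the harmonic-rate utility $H_3$, their harmonic mean;

iv) the min-rate utility $H_4$, their minimum.

Each is concave, nondecreasing and positively homogeneous, and $H_4\le H\le H_1$.

We write $v_H^d$ for the optimal value when at most $d$ users may have positive power at each frequency. The case $d=1$ is FDMA, and $d=K$ is $(P_c)$ itself.

To *compute a value to $B$ bits* is to output a rational number within $2^{-B}$ of it. Unless stated otherwise, "polynomial" means polynomial in the input length and $B$. Hardness refers to polynomial-time Turing reductions.

For comparison, consider the discrete problem with $N$ explicitly listed tones. One can guess all powers to polynomially many bits and evaluate the utility. Binary search with an NP oracle therefore computes its value to $B$ bits.

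## III. Continuous Frequencies: Lower Bounds

### A. Spin systems as interference networks

Two users with strong mutual crosstalk prefer not to share a frequency, so the identity of the active one is a binary variable. Weak crosstalk between different pairs then acts as a quadratic energy in these variables. The next lemma makes this precise, for all four utilities at once.

**Lemma 1:** Let $n\ge2$ and

$$Q(x,f)=\sum_{1\le a<b\le n}J_{ab}(f)\,x_ax_b,\qquad x\in\{\pm1\}^n,$$

where each $J_{ab}$ is a rational affine function of $\cos\pi f$, bounded in absolute value by an integer $J\ge1$. Put

$$Q^*=\int_\Omega\min_xQ(x,f)\,df,\quad m=2n+1,\quad K=2m,\quad C=4n^2J,\quad E=10^4K^4C^2.$$

For every rational $\eta>0$, one can construct in polynomial time a $K$-user instance with $L\le1$, positive gains, $g_{kk}=1$ and $P_k=1/2$, such that for each of the four utilities

$$V\le v_H\le V+E\eta^2,\qquad V=\frac{\ln2}{2}-\frac{\eta}{2K}\big(2Cm(m-1)+Q^*\big).\tag{1}$$

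If the $J_{ab}$ are constant, the channel is flat.

The proof is in Appendix A. It must overcome two difficulties. First, the power budgets couple all frequencies. They cost nothing here, because $Q$ is unchanged when all spins are reversed. Second, the fair utilities are sensitive to which user suffers the interference. We add auxiliary pairs that move interference from one user to another without changing its total.

By (1), an approximation of $v_H$ with error $\epsilon$ determines $Q^*$ with error at most

$$2K(E\eta+\epsilon/\eta).\tag{2}$$

### B. The hardness of counting

**Theorem 1:** For each of the four utilities, computing $v_H$ to $B$ bits is #P-hard. This holds even when all direct gains equal $1$, all budgets equal $1/2$, and all crosstalk channels have at most two taps.

**Proof.** For positive integers $a_1,\dots,a_n$, let $A=\sum_ia_i$ and

$$\kappa(a)=\sum_{x\in\{\pm1\}^n}|a\cdot x|.$$

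Computing $\kappa$ is #P-hard [13]. Indeed, $\kappa(a,1)-2\kappa(a)$ is twice the number of solutions of the partition problem $a\cdot x=0$.

The map $Y(x)=\sum_{i=1}^n2^{i-1}x_i$ is a bijection from $\{\pm1\}^n$ to the odd integers in $(-2^n,2^n)$. Add two spins $x_0,x_{n+1}$, put $t=T\cos\pi f$, and define

$$Q_\beta=Y(x)^2-\frac{4^n-1}{3}-2t\,x_0Y(x)+\beta\,x_{n+1}(a\cdot x).\tag{3}$$

This has the form required by Lemma 1. We take $T=4^{n+1}A$ and $\beta=2^{-n-5}A^{-2}$, and compare $Q_\beta$ with $Q_0$.

By symmetry we may set $x_0=1$. Minimizing over $x_{n+1}$ gives

$$\min Q_\beta=\min_x\big[(Y(x)-t)^2-\beta|a\cdot x|\big]-t^2-\frac{4^n-1}3.$$

Let $x(t)$ be the vector for which $Y(x)$ is nearest to $t$. It changes only at the $2^n-1$ even integers in $(-2^n,2^n)$. If $t$ is at distance at least $\beta A$ from all of them, every other vector increases $(Y-t)^2$ by at least $4\beta A$. Then $x(t)$ remains the minimizer. Hence

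$$\Delta(f):=\frac{\min Q_0-\min Q_\beta}{\beta}$$

always lies in $[0,A]$, and it equals $|a\cdot x(t)|$ outside a set of $t$ of length at most $2^{n+1}\beta A$.

For $|t|>2^n$ we have $x(t)=\pm(1,\dots,1)$, so $A-|a\cdot x(t)|=0$. Within $[-2^n,2^n]$, each vector $x$ occupies an interval of length $2$. On this range, Lebesgue measure on $\Omega$ gives $t$ the density

$$\frac1{\pi\sqrt{T^2-t^2}}\in\frac1{\pi T}\Big[1,\ 1+\frac{4^n}{T^2}\Big].$$

Since $\int_\Omega\Delta\,df=(Q_0^*-Q_\beta^*)/\beta$, it follows that

$$\left|\frac{\pi T}{2}\Big(A-\frac{Q_0^*-Q_\beta^*}{\beta}\Big)-\big(2^nA-\kappa(a)\big)\right|\le\frac{8^nA}{T^2}+2^{n+1}\beta A^2\le\frac18.$$

The integer $\kappa(a)$ is therefore determined by $Q_0^*$ and $Q_\beta^*$, each known to within $\beta/(16T)$. By (2), this accuracy is reached with $\eta$ and $\epsilon$ of polynomial bit length. ■

In this reduction the minimum of $Q_\beta$ at a single frequency is easy to find, since only the two values of $Y$ nearest to $t$ can be optimal. The difficulty lies in the integral.

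**Corollary 1:** If computing $v_H$ to $B$ bits reduces in polynomial time to the same task for the discrete problem, then the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$.

**Proof.** Such a reduction gives $\mathrm P^{\#\mathrm P}\subseteq\mathrm P^{\mathrm{NP}}$, and $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}$ by Toda's theorem [19]. ■

### C. The fragmentation of the band

On a flat channel, Carathéodory's theorem shows that spectra with $O(K)$ constant pieces suffice. A second tap changes this completely. Call $\{k:s_k(f)>1/2\}$ the *loud set* at frequency $f$.

**Theorem 2:** For every $n\ge1$ there is an instance with $K=4n+6$ users, restricted as in Theorem 1, and an $\epsilon=2^{-O(K)}$ with the following property. For each of the four utilities, every feasible spectrum within $\epsilon$ of the optimum has at least $2^n$ different loud sets, each on a set of frequencies of positive measure.

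Since there are only $2^K$ sets of users, the bound is optimal up to the constant in the exponent. The proof, given in Appendix B, shows that a nearly optimal spectrum must spell out the binary digits of $\cos\pi f$.

## IV. Duality and Algorithms

We now turn the absence of a duality gap into an algorithm. For a power cap $S$, let $\mathcal X$ be the set of vectors in $[0,S]^K$ with at most $d$ nonzero entries.

**Definition:** A *pricing oracle* has parameters $S,\Lambda,\tau,R$. To each rational price vector $y=(\lambda,\mu)\in[0,\Lambda]^{2K}$ it associates a spectrum $s^y:\Omega\to\mathcal X$ such that

$$\lambda\cdot r(s^y(f),f)-\mu\cdot s^y(f)\ge\max_{s\in\mathcal X}\big[\lambda\cdot r(s,f)-\mu\cdot s\big]-\tau\quad\text{for all }f.$$

Given $y$ and a multiple $a\in\Omega$ of $2^{-R}$, it returns a rational vector $A_y(a)$ that is within $\tau$, in each coordinate, of

$$\int_0^a\big(r(s^y(f),f),\,s^y(f)\big)\,df.$$

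**Lemma 2:** Given a pricing oracle, one can compute in polynomial time $v_H^d$ to $B$ bits, together with a feasible spectrum whose utility is within $2^{-B}$ of $v_H^d$. The oracle is used with $R$ polynomial and with $S,\Lambda,\tau$ of polynomial bit length. The spectrum is specified by polynomially many intervals, on each of which it is a constant multiple of some $s^y$.

The ellipsoid method produces a nearly optimal mixture of the spectra $s^y$. Repeated halving then converts the mixture into one spectrum. This second step has no counterpart on a finite set of tones. The details are in Appendix C.

### A. The case of few users per frequency

To implement the oracle we must integrate to exponential accuracy, which rules out a uniform grid. We use the following lemma, proved in Appendix D.

**Lemma 3:** Suppose that the graph of $\psi:[-1,1]\to[0,Z]$ is given by a Boolean combination of sign conditions on densely encoded integer polynomials in two variables. For rational $a\in\Omega$ and $\tau>0$, the integral $\int_0^a\psi(\cos\pi f)\,df$ can be computed to within $\tau$ in time polynomial in the lengths of this description, $a$, $Z$ and $\tau$.

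**Theorem 3:** Fix $d$. For each of the four utilities, $v_H^d$ can be computed to $B$ bits in polynomial time, with $K$ and $L$ part of the input. The algorithm also describes a feasible spectrum within $2^{-B}$ of the optimum, which is piecewise algebraic in $\cos\pi f$. In particular, this applies to FDMA with any number of users, and to $(P_c)$ with a fixed number of users.

**Proof.** We implement the pricing oracle in polynomial time, assuming $d\le K$.

First we replace the logarithm by a rational function. For $\gamma\ge0$, put $w_j=\gamma/(2^{j+1}+2\gamma)\in[0,1/2]$. Telescoping gives

$$\ln(1+\gamma)=-\sum_{j=0}^{q-1}\ln(1-w_j)+\ln(1+2^{-q}\gamma).$$

Hence $\rho(\gamma)=\sum_{j=0}^{q-1}\sum_{i=1}^qw_j^i/i$ is nonnegative and differs from $\ln(1+\gamma)$ by at most $(q+\gamma)2^{-q}$. Let $\tilde r_k$ be obtained from $r_k$ by this substitution. A polynomial value of $q$ ensures that

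$$|\tilde r_k-r_k|\le\frac{\tau}{2K\Lambda+2}\quad\text{on }\mathcal X\times\Omega.$$

The gains are polynomials in $c=\cos\pi f$. Represent a point of $\mathcal X$ by a set $D$ of $d$ users and a vector in $[0,S]^d$. Define $s^y$ at $c$ by the lexicographically first such pair that maximizes $\lambda\cdot\tilde r-\mu\cdot s$. It exists by compactness, and it satisfies the inequality required of the oracle.

Each coordinate of $s^y$ and of $\tilde r(s^y)$ is a function of $c$. Its graph is defined by a first-order formula in $2d+2$ real variables: the argument, the value, the chosen powers and the competing powers. The formula ranges over at most $K^{2d}$ pairs of sets $D$. After clearing positive denominators, it involves polynomials of polynomial degree and bit size.

With a bounded number of variables, quantifier elimination takes polynomial time [18]. Lemma 3 then supplies $A_y(a)$, and Lemma 2 completes the proof. ■

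The proof is unchanged if $\Omega$ is cut at rational points into sub-bands with separate filters. It therefore covers the piecewise constant channels of the NP-hard two-user instances in [1]. Their hardness comes entirely from the indivisibility of the tones.

### B. The case of many users

**Theorem 4:** For each of the four utilities, $v_H$ can be computed to $B$ bits in polynomial time with a #P oracle. Together with Theorem 1, the problem is polynomial-time equivalent to #P.

**Proof.** Take $d=K$. The function $\lambda\cdot r(s,f)-\mu\cdot s$ and the rates have Lipschitz constants of polynomial bit length on $\mathcal X\times\Omega$. Divide $\Omega$ into $2^q$ equal cells and place a grid of spacing $2^{-q}$ on $\mathcal X$, where $q\ge R$ is a sufficiently large polynomial.

On each cell, let $s^y$ be the first grid point that maximizes a fixed polynomial-time approximation of $\lambda\cdot r-\mu\cdot s$ at the left endpoint. This point can be found by binary search with an NP oracle.

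After rounding and scaling, each coordinate of $A_y(a)$ is a sum over cells of a nonnegative integer function in $\mathrm{FP}^{\mathrm{NP}}$. Such a sum belongs to $\#\mathrm P^{\mathrm{NP}}$, and $\#\mathrm P^{\mathrm{NP}}\subseteq\mathrm{FP}^{\#\mathrm P}$ by the theorem of Toda and Watanabe [20]. Lemma 2 now applies. ■

At lower accuracy, counting is not needed.

**Theorem 5:** For each of the four utilities, $v_H$ can be approximated to within $\epsilon$, using an NP oracle, in time polynomial in the input length and $1/\epsilon$. The task is NP-hard for some $\epsilon=K^{-O(1)}$, even on flat channels.

The proof is in Appendix E. The second statement is a simple consequence of Lemma 1. It shows that, unless P = NP, the optimal value admits no approximation scheme polynomial in both $K$ and $1/\epsilon$, a possibility raised at the end of [1].

The following table summarizes the comparison. Every entry applies to all four utilities.

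| Problem class | $N$ listed tones | Continuum, $B$ bits |
|---|---|---|
| $K\ge2$ fixed | NP-hard [1] | Polynomial time |
| FDMA, $K$ arbitrary | NP-hard [1] | Polynomial time |
| Unrestricted, $K$ arbitrary | NP-hard [1], in $\mathrm{FP}^{\mathrm{NP}}$ | Equivalent to #P |

## V. Discussions

Passing to the continuum removes one source of difficulty and adds another. Tones no longer have to be assigned whole, which is why the two-user problem becomes polynomial. On the other hand, the dual function becomes an integral over a family of network-wide optimization problems, and a two-tap channel can already make that integral #P-hard. By Lemma 2, evaluating such integrals is all that is needed to solve the problem.

These are worst-case results. The instances of Theorems 1 and 2 use exponentially weak crosstalk between pairs, and they concern exponentially small errors. Theorem 5 shows that high accuracy is essential to the counting hardness. We do not know whether that hardness persists when all gains have only $O(\log K)$ bits. The exponent in Theorem 3 depends on $d$, and we have made no attempt to make the algorithm practical.

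## References

[1] Luo, Z.-Q. and Zhang, S., "Dynamic Spectrum Management: Complexity and Duality," *IEEE J. Selected Topics in Signal Processing*, Vol. 2, 2008.

[2] Yu, W. and Lui, R., "Dual Methods for Nonconvex Spectrum Optimization of Multicarrier Systems," *IEEE Trans. Communications*, Vol. 54, 2006.

[3] Hayashi, S. and Luo, Z.-Q., "Spectrum Management for Interference-Limited Multiuser Communication Systems," *IEEE Trans. Information Theory*, Vol. 55, 2009.

[4] Liu, Y.-F., "Dynamic Spectrum Management: A Complete Complexity Characterization," arXiv:1510.05860.

[5] Locatelli, M. and Luo, Z.-Q., "On the Complexity of Optimal Power Allocation in a Multi-Tone Multiuser Communication System," *IEEE Trans. Information Theory*, Vol. 63, 2017.

[6] Luo, Z.-Q. and Zhang, S., "Duality Gap Estimation and Polynomial Time Approximation for Optimal Spectrum Management," *IEEE Trans. Signal Processing*, Vol. 57, 2009.

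[7] Bi, Y. and Tang, A., "Refined Shapley–Folkman Lemma and Its Application in Duality Gap Estimation," arXiv:1610.05416.

[8] Etkin, R., Parekh, A. and Tse, D., "Spectrum Sharing for Unlicensed Bands," *IEEE J. Selected Areas in Communications*, Vol. 25, 2007.

[9] Zhao, Y. and Pottie, G. J., "Optimal Spectrum Management in Multiuser Interference Channels," arXiv:1102.3758.

[10] Zhou, Z. and Guo, D., "A Centralized Metropolitan-Scale Radio Resource Management Scheme," arXiv:1808.02582.

[11] Friedman, H., "The Computational Complexity of Maximization and Integration," *Advances in Mathematics*, Vol. 53, 1984.

[12] Carstensen, P. J., "Complexity of Some Parametric Integer and Network Programming Problems," *Mathematical Programming*, Vol. 26, 1983.

[13] Gopalan, P., Nisan, N. and Roughgarden, T., "Public Projects, Boolean Functions, and the Borders of Border's Theorem," *Proc. ACM EC*, 2015.

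[14] Alon, N. and Graur, A., "Efficient Splitting of Necklaces," *Proc. ICALP*, 2021.

[15] Yomdin, Y., "Analytic Reparametrization of Semi-Algebraic Sets," *J. Complexity*, Vol. 24, 2008.

[16] Lairez, P., Mezzarobba, M. and Safey El Din, M., "Computing the Volume of Compact Semi-Algebraic Sets," *Proc. ISSAC*, 2019.

[17] Grötschel, M., Lovász, L. and Schrijver, A., *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[18] Basu, S., Pollack, R. and Roy, M.-F., *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[19] Toda, S., "PP Is as Hard as the Polynomial-Time Hierarchy," *SIAM J. Computing*, Vol. 20, 1991.

[20] Toda, S. and Watanabe, O., "Polynomial-Time 1-Turing Reductions from #PH to #P," *Theoretical Computer Science*, Vol. 100, 1992.

## APPENDIX

### Appendix A. Proof of Lemma 1

*The network.* Take a tree with $m=2n+1$ nodes. The root $o$ has children $1',\dots,n'$, and each $a'$ has the single child $a$. The leaves $1,\dots,n$ carry the spins of $Q$. For distinct nodes $i,j$, define $\tilde J_{ij}$ as follows:

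- if both are leaves, $\tilde J_{ij}=\tilde J_{ji}=J_{ij}/2$ for $i<j$;
- if $j$ is the parent of $i$, $\tilde J_{ij}=C$ and $\tilde J_{ji}=-C$;
- otherwise $\tilde J_{ij}=0$.

Each node $i$ has two users, $(i,+1)$ and $(i,-1)$, called partners. Direct gains are $1$, budgets are $1/2$, and the gain between partners is $2$. For $j\ne i$, the gain from user $l=(j,\sigma')$ to user $k=(i,\sigma)$ is $\eta w_{kl}$, where

$$w_{kl}(f)=2C+\sigma\sigma'\tilde J_{ij}(f)\in[C,3C].$$

A *pattern* $x\in\{\pm1\}^m$ gives power $1$ to the users $(i,x_i)$ and power $0$ to the others. We identify it with this power vector, and write $Q(x,f)$ for the energy of its leaves. The active user of node $i$ receives interference $\eta W_i$, where

$$W_i(x,f)=2C(m-1)+x_i\sum_{j\neq i}\tilde J_{ij}(f)x_j.$$

The contributions of the tree edges cancel in the sum, so

$$\sum_iW_i(x,f)=2Cm(m-1)+Q(x,f).\tag{4}$$

*The lower bound.* Since $Q$ is affine in $\cos\pi f$, it has a minimizer $x^*(f)$ that is constant on each of finitely many intervals. For a leaf $a$, put

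$$b_a=\int_\Omega x_a^*\sum_{j\text{ a leaf},\ j\ne a}\tilde J_{aj}\,x_j^*\,df,$$

and put $b_i=0$ at the other nodes. Then $\sum_ib_i=Q^*$ and $|b_i|\le nJ/2$. Define

$$\omega_i=\frac1C\sum_{j\text{ in the subtree of }i}\Big(\frac{Q^*}m-b_j\Big).$$

We have $\omega_o=0$. Every other subtree has at most two nodes, so $|\omega_i|\le2nJ/C=1/(2n)$ and $\sum_i|\omega_i|\le1$.

At frequency $f$, give the leaves the values $x^*(f)$. Draw the other $n+1$ spins with probabilities

$$2^{-n-1}\Big(1+\sum_{i\ne o}\omega_i\,x_ix_{\mathrm{parent}(i)}\Big).$$

As functions of these $n+1$ spins, the $2n$ products are orthonormal and have mean zero under the uniform distribution. The formula therefore defines a probability distribution, and $\mathbb E[x_ix_{\mathrm{parent}(i)}]=\omega_i$. Consequently, for every node $i$,

$$\int_\Omega\mathbb E\,W_i\,df=2C(m-1)+b_i+C\Big(\omega_i-\sum_{j\text{ a child of }i}\omega_j\Big)=2C(m-1)+\frac{Q^*}m.$$

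Finally, reverse all spins with probability $1/2$. This leaves each $W_i$ unchanged and gives every user expected power $1/2$. By convexity,

$$\ln\Big(1+\frac1{1+z}\Big)\ge\ln2-\frac z2\qquad(z\ge0),$$

so every user has expected rate at least $V$.

On each interval where $x^*$ is constant, we have a fixed mixture of finitely many patterns. By Lyapunov's theorem [1, Lemma 1], a single spectrum on that interval has the same rate and power integrals. Hence $v_H\ge v_{H_4}\ge V$.

*The upper bound.* Let $\ell(s,f)=\sum_k(r_k(s,f)-s_k/2)$. Lowering a power that exceeds $2$ to the value $2$ increases $\ell$. We may therefore assume $s\in[0,2]^K$.

Consider one isolated pair, with powers $s\ge s'$, and put $p=s+s'\le4$. Direct expansion gives

$$\Big(1+\frac s{1+2s'}\Big)\Big(1+\frac{s'}{1+2s}\Big)=1+p-\frac{ss'(3+4p)}{1+2p+4ss'}.$$

Since $1+2p+4ss'\le(1+p)^2$, the logarithm of this quantity is at most $\ln(1+p)-3ss'/25$. With $\phi=\ln2-1/2$, we also have

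$$\ln(1+p)-\frac p2\le\phi-\frac{(p-1)^2}{50},\qquad(s-1)^2+s'^2\le2(p-1)^2+3ss'.$$

Let $x$ be a pattern nearest to $s$, at Euclidean distance $D$. Summing over the pairs shows that for $\eta=0$,

$$\ell(s,f)\le m\phi-D^2/100.\tag{5}$$

Now let $\eta>0$. For user $k$ with partner $k'$, put

$$I_k=1+2s_{k'},\qquad e_k=\sum_lw_{kl}s_l\le6KC,\qquad\gamma_k=\frac1{I_k}-\frac1{I_k+s_k},$$

where the sum is over the users of other nodes. The second derivative of $I\mapsto\ln(1+s_k/I)$ lies in $[0,1]$ for $I\ge1$. Thus

$$r_k\le\ln(1+s_k/I_k)-\eta\gamma_ke_k+\eta^2e_k^2/2.\tag{6}$$

At the pattern $x$, we have $\sum_k\gamma_ke_k=\frac12\sum_iW_i$ and $e_k\le3KC$. Between $x$ and $s$, the number $\gamma_k\in[0,1]$ changes by at most $3D$, and $e_k$ changes by at most $3KCD$. Hence $\sum_k\gamma_ke_k$ changes by at most $12K^2CD$. Moreover,

$$12\eta K^2CD-D^2/200\le7200K^4C^2\eta^2.$$

Combining this with (4)–(6) yields

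$$\ell(s,f)\le m\phi-\frac{D^2}{200}-\frac\eta2\big(2Cm(m-1)+Q(x,f)\big)+E\eta^2.$$

For a feasible spectrum, $\sum_ku_k\le\int_\Omega\ell\,df+K/4$. Let $x(f)$ and $D(f)$ refer to its powers truncated at $2$. We obtain

$$KH_1(u(s))\le KV+E\eta^2-\int_\Omega\Big[\frac{D(f)^2}{200}+\frac\eta2\big(Q(x(f),f)-\min_xQ(x,f)\big)\Big]df.\tag{7}$$

The integrand is nonnegative and $H\le H_1$, so (1) follows. ■

### Appendix B. Proof of Theorem 2

Apply Lemma 1 to the energy (3) with $\beta=0$ and $T=2^n$, on the $n+1$ spins $x_0,\dots,x_n$. Then $K=4n+6$, and we may take $J=4^n$. Set

$$\eta=\frac1{8TE},\qquad\epsilon=\frac{\eta}{8TK}=2^{-O(K)}.$$

If $H(u(s))\ge v_H-\epsilon$, then $H_1(u(s))\ge V-\epsilon$. The integral in (7) is then at most $E\eta^2+K\epsilon=\eta/(4T)$.

Fix an odd integer $y$ with $|y|<2^n$. The set

$$F_y=\{f:|T\cos\pi f-y|\le1/2\}$$

has measure at least $1/(\pi T)$. Up to a term that depends only on $f$, the energy is $(x_0Y(x)-T\cos\pi f)^2$. On $F_y$, a pattern with $x_0Y(x)\ne y$ therefore exceeds the minimum by at least $2$, and the integrand of (7) is at least $\eta$. If $D(f)\ge1/2$, the integrand is at least $1/800\ge\eta$.

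Since $\eta/(4T)<\eta/(\pi T)$, there is a subset of $F_y$ of positive measure on which $D(f)<1/2$ and $x_0Y(x)=y$. On this subset, the loud set is the set of active users of $x(f)$, which determines $y$. The $2^n$ values of $y$ thus give $2^n$ different loud sets of positive measure. ■

### Appendix C. Proof of Lemma 2

Write $v=v_H^d$ and $\epsilon=2^{-B}/5$. Let $\Gamma\ge2$ be an integer of polynomial bit length that bounds all gains and all $P_k$ and $1/P_k$. By Jensen's inequality, feasible rates are at most $\ln(1+\Gamma^2)$. Put $U=2\lceil\ln(1+\Gamma^2)\rceil+1$.

Choose $\delta\in(0,1]$, of polynomial bit length, so that $H$ changes by at most $\epsilon$ between points of $[0,U]^K$ at distance at most $\delta$ in the maximum norm. This is possible because $H_1,H_3,H_4$ are $K$-Lipschitz, while $H_2$ changes by at most $(KU^{K-1}\delta)^{1/K}$. Set

$$S=\lceil\Gamma/\delta\rceil,\qquad\delta'=\frac\delta{4\Gamma},\qquad\Lambda=\frac{U+4}{\delta'}.$$

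Then choose $R$ and $\tau$ so that

$$2K2^{-R}\Gamma S\le\delta'/2,\qquad2\tau(2KR+1)\le\delta'/2,\qquad(3+2K\Lambda)\tau\le\epsilon.$$

*Truncation.* Replacing each $s_k$ by $\min(s_k,S)$ lowers $r_k$ by at most $\ln^+(s_k/S)\le s_k/S$. It therefore lowers $u_k$ by at most $\delta$. By weak duality, for all $y=(\lambda,\mu)\ge0$,

$$F(y):=\max_{t\in[0,U]^K}\big[H(t)-\lambda\cdot t\big]+\mu\cdot P+\int_\Omega\max_{s\in\mathcal X}\big[\lambda\cdot r-\mu\cdot s\big]df\ \ge\ v-\epsilon.$$

*Finding a mixture.* Run the ellipsoid method [17] on the box $[0,\Lambda]^{2K}$. At a center $y_i=(\lambda^i,\mu^i)$ in the box, obtain $(u^i,p^i)=A_{y_i}(1)$ from the oracle.

Also compute a rational $t^i\in[0,U]^K$ that maximizes $H(t)-\lambda^i\cdot t$ to within $\tau$, and a rational $h^i$ within $\tau$ of $H(t^i)$. This is an explicit concave maximization that takes polynomial time. Indeed, restricting to $t_k\ge\tau/(2K\Lambda)$ costs at most $\tau/2$ and gives $H$ a Lipschitz constant of polynomial bit length.

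The affine function

$$F_i(y)=h^i+\lambda\cdot(u^i-t^i)+\mu\cdot(P-p^i)$$

satisfies

$$F_i(y_i)\ge F(y_i)-(3+2K\Lambda)\tau\ge v-2\epsilon.$$

Retain the half-space $F_i(y)\le F_i(y_i)$. If $F_i$ is constant, stop, since (8) below already holds.

No point of the box with $\max_iF_i<v-2\epsilon$ is ever removed. Let $G\geq 1$, of polynomial bit length, bound all the norms $\|\nabla F_i\|_1$. After polynomially many steps, the ellipsoid has volume less than $(\epsilon/G)^{2K}$. It follows that

$$\min_{y\in[0,\Lambda]^{2K}}\max_iF_i(y)\ge v-3\epsilon.\tag{8}$$

Otherwise a cube of side $\epsilon/G$ would have survived.

By linear programming duality, we can compute a probability vector $\theta$ whose averages $\bar h,\bar t,\bar u,\bar p$ satisfy

$$\bar h-\Lambda\sum_k(\bar t_k-\bar u_k)^+-\Lambda\sum_k(\bar p_k-P_k)^+\ge v-3\epsilon.$$

Concavity gives $\bar h\le H(\bar t)+\tau\le U+1$. Since $v\ge0$, we conclude that

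$$H(\bar t)\ge v-4\epsilon,\qquad\bar u_k\ge\bar t_k-\delta',\qquad\bar p_k\le P_k+\delta'.\tag{9}$$

*Removing the mixture.* Take $A_y(0)=0$. We maintain a partition of $\Omega$ into dyadic intervals $I=[a,b]$, each with a probability vector $\theta^I$, such that

$$\sum_{I=[a,b]}\ \sum_i\theta_i^I\big(A_{y_i}(b)-A_{y_i}(a)\big)=(\bar u,\bar p).\tag{10}$$

Initially the only interval is $\Omega$, with the vector $\theta$. Call an interval *mixed* if its vector has more than one nonzero entry.

In each round, bisect the mixed intervals and let both halves inherit the vector. Then replace the vectors on these halves by a basic feasible solution of (10) and the normalization equations. There is one equation per half, and there are $2K$ further equations. Hence at most $2K$ intervals remain mixed. The coefficients come directly from the oracle and from $(\bar u,\bar p)$, so bit lengths stay polynomial.

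After $R$ rounds there are at most $2KR+1$ intervals, and the mixed ones have total length at most $2K2^{-R}$. Use zero power on these, and use the selected spectrum $s^{y_i}$ on each other interval. Rates and powers on $\mathcal X$ are at most $\Gamma S$. The resulting rate and power integrals therefore differ from $(\bar u,\bar p)$ by at most

$$2\tau(2KR+1)+2K2^{-R}\Gamma S\le\delta'.$$

Finally, divide all powers by $1+2\delta'\Gamma$. By (9), the spectrum is now feasible, and each rate has decreased by at most $2\delta'\Gamma$. Its rates are at least $\bar t_k-\delta$, so its utility is at least $H(\bar t)-\epsilon\ge v-5\epsilon$. Feasibility also gives $H(\bar t)\le v+\epsilon$. Hence $|\bar h-v|\le3\epsilon$. ■

### Appendix D. Proof of Lemma 3

*Branches.* Let $\Pi(c,z)$ be the squarefree part of the product of the nonzero polynomials in the description. The graph of $\psi$ has empty interior, so $\Pi$ vanishes on it. Let $\Delta(c)$ be the product of $1-c^2$, the leading coefficient of $\Pi$ in $z$, and the resultant of $\Pi$ and $\partial_z\Pi$. This is a nonzero integer polynomial of polynomial degree $\nu$ and polynomial bit size.

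Over a real interval on which $\Delta\ne0$, the real roots of $\Pi(c,\cdot)$ form disjoint analytic branches. Each irreducible factor of $\Pi$ vanishes either identically or nowhere on a given branch. The sign conditions are therefore constant along branches, and $\psi$ coincides with one branch.

*Subdivision.* Mark the real parts of all complex roots of $\Delta$, and also the point $\cos\pi a$. Approximate the marked points to within a small number $\zeta$. Bisect $[-1,1]$ recursively. Discard an interval once its length is less than $\zeta$. Before that, accept an interval $I$ if its distance from every approximate point is at least $5|I|$.

Only $O(\nu)$ intervals are bisected at each level. Thus $O(\nu\log(1/\zeta))$ intervals are accepted and $O(\nu)$ are discarded. An interval of $c$ of length $\zeta$ corresponds to frequencies of measure at most $\sqrt\zeta$. A value of $\zeta$ with polynomial bit length therefore makes the discarded contribution at most $\tau/2$.

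It remains to integrate

$$\Phi(c)=\frac{\psi(c)}{\pi\sqrt{1-c^2}}$$

over the accepted intervals to the right of $\cos\pi a$.

*Quadrature.* Let $I$ be accepted. The complex disc of radius $4|I|$ about its midpoint lies in the unit disc, at distance at least $|I|/2$ from every root of $\Delta$. The branch $\psi$ therefore continues analytically to this disc.

On the disc, the leading coefficient of $\Pi$ has modulus at least $(|I|/2)^\nu$. Cauchy's bound for the roots of a polynomial then gives $|\Phi|\le Z'$ there, for some $Z'$ of polynomial bit length. By Cauchy's estimate for derivatives, interpolation of $\Phi$ at $q$ equally spaced points of $I$ has error at most $Z'3^{-q}$ on $I$. A polynomial value of $q$ thus suffices.

The Lagrange basis polynomials are bounded by $q^q$ on $I$, so the values at the nodes are needed only to polynomially many bits. They are obtained by univariate root isolation and sign determination [18]. Integrating the interpolating polynomials completes the computation. ■

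### Appendix E. Proof of Theorem 5

*Hardness.* Given a graph, let $J_{ab}=1$ on its edges and $J_{ab}=0$ elsewhere. Then $Q^*$ is the number of edges minus twice the size of a maximum cut. Apply Lemma 1 with

$$J=1,\qquad\eta=\frac1{16KE},\qquad\epsilon=\frac\eta{16K}.$$

The channel is flat, $\epsilon=K^{-O(1)}$, and the error (2) equals $1/4$. Thus the size of a maximum cut is determined.

*Upper bound.* Let $\epsilon\le1$, and take $\Gamma,U,\delta,S$ as in Appendix C for this $\epsilon$. Restricting all powers to $[0,S]$ changes the optimal value by at most $\epsilon$.

Put $g_0=\min(\delta,\epsilon)/(KS)$. Round each gain up to the nearest number of the form $g_0(1+\epsilon)^i$ with $i\ge0$. The rounded gains satisfy $g\le\hat g\le(1+\epsilon)g+g_0$. For any feasible spectrum bounded by $S$, the new rates therefore satisfy

$$\frac{u_k}{1+\epsilon}\le\hat u_k\le(1+\epsilon)u_k+\delta.$$

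By homogeneity and the choice of $\delta$, the optimal value changes by $O(\epsilon U)$. Here $U$ is polynomial in the input length.

A nonconstant gain takes each value at most $L$ times on $\Omega$. The rounded channel is thus constant on a number of intervals that is polynomial in the input length and $1/\epsilon$. Their lengths can be computed to any polynomial number of bits.

By Carathéodory's theorem, $2K+1$ constant pieces on each interval reproduce the rate and power integrals of any spectrum bounded by $S$. Rounding the lengths and powers of these pieces down to polynomially many bits preserves feasibility and changes the rates by at most $\delta$. The pieces then form a certificate of polynomial length, whose utility can be approximated in polynomial time.

Binary search with an NP oracle finds the optimal value to within $O(\epsilon U)$. Dividing $\epsilon$ by a suitable multiple of $U$ completes the proof. ■
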